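# Sampled Security Policies When the Opponent's Distribution Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a player who mixes over $m$ policies against an opponent who chooses among $n$ randomly drawn policies. A security level that holds with confidence $1-\delta$ can be computed from about $mn/\delta$ samples, provided that they come from the opponent's distribution. We determine what is achievable when this distribution is unknown and the only data are the opponent's past plays, which she selects strategically. Up to logarithmic factors, for all $m$ and $n$, the number of plays needed to bring the frequency of violations down to $\delta$ is

$$mn\,\delta^{-\eta},\qquad \eta=\frac{2+n^{-1}+\dots+n^{-(m-1)}}{1+n^{-1}+\dots+n^{-m}} .$$

The upper bounds do not depend on the number of policies available to the opponent, and they extend to convex scenario programs. The lower bounds apply to every algorithm that never announces a level above the value of the game. If the value is known in advance, the optimal exponent drops to $2n/(n+1)$ for every fixed $m\ge 2$. The same exponent governs online prediction with classes of finite VC dimension.

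*Keywords:* Zero-sum games, Randomized algorithms, Scenario approach, Online learning

## 1. Introduction

This paper studies security guarantees in a large zero-sum game against an opponent who explores her policies at random, according to a distribution about which nothing is known.

Bopardikar et al. (2013) showed that random exploration by the opponent makes the size of the game irrelevant. Suppose that the minimizer $\mathsf P_1$ mixes over $m$ rows, and that the maximizer $\mathsf P_2$ draws $n$ columns from a distribution $Q$ and chooses among them by an arbitrary rule. Their *sampled security policy* (SSP) algorithm draws about $mn/\delta$ columns from $Q$ and solves the resulting subgame. The outcome exceeds the value of this subgame with probability at most $\delta$. The method requires $\mathsf P_1$ to sample from $Q$, or from a distribution known to be close to it. An opponent has no reason to disclose how she searches, but her plays can be observed. This raises the question: *can an opponent's past plays replace knowledge of her sampling distribution, and at what price?*

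Past plays are not samples from $Q$. The opponent shows one draw out of $n$, and she can hold back her strong policies in order to release them gradually. Her control is incomplete, however. When all $n$ draws are policies that she wants to hide, she must reveal one of them.

We determine the outcome of this trade-off. The number $mn/\delta$ is replaced by $mn\,\delta^{-\eta}$, where $\eta$ increases with $m$ from $2n/(n+1)$ to $2-1/n$. For an opponent who chooses between two draws, the exponents for $m=1,2,3$ are $4/3$, $10/7$ and $22/15$. In contrast with the usual scenario bounds, the dimension affects the exponent of $\delta$.

### Related Work

The analysis of the SSP algorithm rests on the scenario approach of Calafiore and Campi (2006) and Campi and Garatti (2008), which assumes independent samples. Erdoğan and Iyengar (2006) and Bopardikar et al. (2013, Section 4) allow a mismatch between two distributions, but still draw independent samples from a nominal one.

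The closest results concern smoothed online learning [cf. Rakhlin et al. (2011); Haghtalab et al. (2021); Block et al. (2022)]. There an adaptive adversary uses distributions whose density with respect to a base measure is at most $\mu$. For an unknown base measure, Block et al. (2024) proved an error bound of order $\sqrt T$ over $T$ rounds for empirical risk minimization with well-specified labels. Blanchard (2025) obtained the optimal regret, of order $\sqrt{k\mu T}$ up to logarithms, for classes of VC dimension $k$. An opponent with $n$ draws is smooth with $\mu=n$, and these rates correspond to $\eta=2$. They use the fact that she cannot make a rare event frequent. We also use the fact that she cannot suppress a frequent one.

Several tools are borrowed. The comparison with cumulative past densities in Lemma 3.3 follows Block et al. (2024), and the gradual release of a chain of atoms underlies the lower bounds in that literature. Lemma 3.2 adapts the compression argument of Littlestone and Warmuth (1986). Clarkson (1995) is the source of the basis-counting argument in Section 3.2 and of the reweighting in Section 5.1. The potential in Section 5.2 is inspired by the shattering probabilities of Goel et al. (2023).

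### Contributions

The main result, Theorem 2.2, gives the minimax number of violations for all $m$, $n$ and $T\ge mn$, up to logarithmic factors. The contributions are as follows.

First, we analyze the SSP algorithm when it is run on the observed plays. The analysis covers a general class of adaptively biased distributions, and the algorithm needs no knowledge of the bias.

Second, we give an algorithm that incorporates the observed plays on $m$ different time scales and attains the exponent $\eta$ for every $m$.

Third, we construct games showing that these bounds cannot be improved. In these games most columns remain harmless even if they are revealed early, so the opponent loses little through forced disclosure.

Fourth, we show that advance knowledge of the value improves the exponent, and we determine the new exponent.

All results concern exact security, the case $\epsilon=0$ of Bopardikar et al. (2013), and are independent of the scale of the payoffs. The games in our lower bounds have entries of very different magnitudes, and we make no claim of optimality at a fixed positive tolerance. For $n\ge\log T$ our rates agree with the $\sqrt T$ rate of smoothed learning. For fixed $n$ they are polynomially smaller.

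### Organization

Section 2 describes the model and states the main theorem. Sections 3 and 4 contain the upper and lower bounds. Section 5 treats games of known value and prediction problems. The constructions for Section 4 are in the Appendix.

## 2. Problem Formulation

Let $A$ be a real matrix with $m$ rows and an arbitrary finite number of columns. The rows may themselves have been sampled from a larger game. Write $\mathcal S_m$ for the probability simplex. For a set $W$ of columns, let

$$\bar V(W)=\min_{y\in\mathcal S_m}\max_{c\in W}y'c,\qquad \bar V(\emptyset)=-\infty .$$

A column $c$ *violates* a pair $\theta=(y,v)$ if $y'c>v$. The set of such columns is denoted by $E(\theta)$.

The game is played for $T$ rounds. In round $t$, $\mathsf P_1$ announces a policy and a security level $\theta_t=(y_t,v_t)$. Then $\mathsf P_2$ plays a column $c_t$, whose entries are revealed. These plays are the only information that $\mathsf P_1$ has about the columns.

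**Definition 1 (Sampling opponent)** *An $n$-sampling opponent draws, in each round, $n$ fresh independent columns from a fixed distribution $Q$ and plays one of them. Her choice may be randomized and may depend on $A$, $Q$, the draws, the entire past and $\theta_t$.*

We discard columns of zero mass. Round $t$ is a *surprise* if $c_t\in E(\theta_t)$, and $S_T$ denotes the number of surprises.

Surprises could be avoided by announcing very large levels, so we require that $v_t$ never exceed the value of the game. The columns seen so far might be the only ones. We therefore call a possibly randomized algorithm *admissible* if it always announces

$$v_t\le \bar V(\{c_1,\dots,c_{t-1}\}).$$

Let $S^*(m,n,T)$ be the infimum, over admissible algorithms, of the supremum of $\mathbb E S_T$ over all games and all $n$-sampling opponents.

Order pairs $(y,v)$ first by $v$ and then by the Euclidean norm of $y$. For nonempty $W$, let $\theta(W)$ be the unique best pair that no column of $W$ violates. This is the output of the SSP algorithm on the subgame $W$.

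**Lemma 2.1 (Bases)** *Every nonempty $W$ has a subset $B$, called a basis, with $|B|\le m$ and $\theta(B)=\theta(W)$.*

*Proof:* This is the standard argument. The pairs strictly better than $\theta(W)$ form a convex subset $\mathcal K$ of the $m$-dimensional set $\mathcal S_m\times\mathbb R$. The constraints of $W$ have a common point, but none in $\mathcal K$. By Helly's theorem, at most $m$ of them already have no common point in $\mathcal K$. ■

Define $\sigma_0=0$ and

$$\sigma_i=1+\frac{\sigma_{i-1}}{n}=\sum_{h=0}^{i-1}n^{-h},\qquad \kappa=\kappa(m,n)=\Big(1-\frac1n\Big)\frac{\sigma_m}{1+\sigma_m}. \tag{1}$$

**Theorem 2.2 (Minimax number of surprises)** *There is an absolute constant $C$ such that, for all $m,n\ge1$ and $T\ge mn$,*

$$\frac{1}{C\ln^3(2T)}\ \le\ \frac{S^*(m,n,T)}{mn\,\big(T/(mn)\big)^{\kappa}}\ \le\ C\ln^7(2T).$$

Thus the best achievable frequency of surprises reaches $\delta$ after about $mn\,\delta^{-\eta}$ rounds, where $\eta=1/(1-\kappa)=(1+\sigma_m)/\sigma_{m+1}$.

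**Remark 2.3 (Guarantees for a single round)** Confidence $1-\delta$ in a prescribed round is far more expensive. Take one row and two columns with entries $0$ and $1$, the second having mass $(2T)^{-1/n}$. With probability at least $1/2$, $\mathsf P_2$ can hide it for $T$ rounds. Round $T+1$ is then a surprise with probability at least $(2T)^{-1/n}$. Hence $T\ge\frac12(2\delta)^{-n}$ is necessary, which is why we count surprises over time. □

Let $\pi_t$ be the distribution of $c_t$ conditional on the past and on $\theta_t$. If all $n$ draws lie in a set $E$, so does the play, and hence $\pi_t(E)\ge Q(E)^n$. Some of our results need only a property of this form.

**Definition 2 (Bias profile)** *A profile is a convex nondecreasing function $\ell:[0,1]\to[0,1]$ with $\ell(0)=0$, $\ell(1)=1$ and finite left derivative $\mu=\ell'(1)$. An opponent has profile $\ell$ if $\pi_t(E)\ge\ell(Q(E))$ for all $t$ and all sets $E$.*

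Taking complements gives

$$\pi_t(E)\le u(Q(E))\le\mu\,Q(E),\qquad u(q):=1-\ell(1-q).$$

For $\delta\in(0,1)$, define $\alpha\le\delta\le\gamma$ by

$$u(\alpha)=\delta,\qquad \ell(\gamma)=\delta. \tag{2}$$

The opponent can inflate mass $\alpha$ to probability $\delta$, and deflate mass $\gamma$ to probability $\delta$. Since $u$ is concave and $\ell$ is convex, the ratio $\gamma/\alpha=(\gamma/\ell(\gamma))(u(\alpha)/\alpha)$ is nonincreasing in $\delta$.

An $n$-sampling opponent has $\ell(q)=q^n$, $\mu=n$, $\gamma=\delta^{1/n}$ and $\alpha\ge\delta/n$. Moreover, $\alpha\le2\delta/n$ when $\delta\le1/2$. A time-varying mismatch $\pi_t\le\mu Q$ corresponds to $\ell(q)=\max\{0,1-\mu(1-q)\}$.

Throughout, $L:=\ln(e\mu(T+m))$. An *epoch* is the set of rounds in $(\tau,\min\{2\tau,T\}]$, where $\tau\in\{1,2,4,\dots\}$.

## 3. Upper Bounds on the Number of Surprises

We first analyze the direct use of the SSP algorithm, and then a modification that has a smaller exponent for each fixed $m$.

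### 3.1. Solving the Observed Subgame

**Algorithm 1 [Replay SSP]**

1. In round 1, announce any policy and the level $-\infty$.
2. In round $t\ge2$, announce $\theta(\{c_1,\dots,c_{t-1}\})$.

**Theorem 3.1 (Replay SSP)** *Against any opponent with profile $\ell$, and for every $\delta\in(0,1)$, Algorithm 1 satisfies*

$$\mathbb E S_T\le 2\delta T+8m\,\frac{\gamma}{\alpha}\,L\lceil\log_2T\rceil+2 .$$

The frequency of surprises is therefore of order $\delta$ after about $m\gamma/(\alpha\delta)$ rounds. With access to $Q$, the scenario approach at violation level $\alpha$ would use about $m/\alpha$ samples. Ignorance of $Q$ costs the additional factor $\gamma/\delta$.

The proof uses two lemmas. The first states that a set with a short description cannot have been both likely and absent. An *item* is either a row index or a play $c_s$ with $s\le T$.

**Lemma 3.2** *Fix $J\ge1$ and a map that assigns a set of columns to each list of $J$ columns and row indices. With probability at least $1-1/T$, the following holds for every $\tau\le T$ and every set $G$ assigned to a list of $J$ items: if $G$ contains none of $c_1,\dots,c_\tau$, then*

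$$\sum_{s\le\tau}\pi_s(G)\le2JL .$$

The items may be played after round $\tau$, which will be important below.

*Proof:* There are at most $(T+m)^J$ ways to specify the round or row to which each item refers. Fix one, and let $I$ be the set of rounds that it mentions. Fix also columns $b_s$, $s\in I$, as the values of those plays. This fixes $G$.

Let $\rho$ be the first round at which $\sum_{s\le\rho}\pi_s(G)>2JL$, with $\rho=T$ if there is none. Define

$$Z=\prod_{s\in I}\frac{\mathbf 1[c_s=b_s]}{\mu Q(b_s)}\ \prod_{s\le\rho,\ s\notin I}\mathbf 1[c_s\notin G]\,e^{\pi_s(G)} .$$

Whether $s\le\rho$ is determined before $c_s$ is played. Since $\pi_s\le\mu Q$ and $(1-p)e^p\le1$, each factor has conditional mean at most one. Hence $\mathbb EZ\le1$.

If $c_s=b_s$ for all $s\in I$ and the conclusion fails for $G$, then $Z\ge e^{2JL-J}/\prod_{s\in I}\mu Q(b_s)$. This event therefore has probability at most $e^{J-2JL}\prod_{s\in I}\mu Q(b_s)$. Summing over the columns $b_s$ and over the specifications gives at most $(e\mu(T+m))^Je^{-2JL}=e^{-JL}\le1/T$. ■

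The second lemma holds for every realization of the plays. Given $D>0$ and $\delta\in(0,1)$, call a column $c$ *exposed at time $t$* if

$$\sum_{s\le t}\pi_s(c)\ge \frac{D}{\alpha}\,Q(c).$$

**Lemma 3.3** *Divide an interval $I$ of rounds into consecutive blocks of length at most $b$. For $t\in I$, let $t^-$ be the last round before the block containing $t$. Suppose that the sets $E_t$ satisfy $\sum_{s\le t^-}\pi_s(E_t)\le D$. Let $U$ contain every column of $\bigcup_{t\in I}E_t$ that is not yet exposed when $I$ begins. Then*

$$\sum_{t\in I}\pi_t(E_t)\le2\delta|I|+(D+b\delta)\,\frac{Q(U)}{\alpha}.$$

*Proof:* Split $E_t$ into three parts.

The columns exposed at time $t^-$ have total $Q$-mass at most $\alpha$, by the hypothesis on $E_t$. They contribute at most $\delta$ in round $t$.

A column $c$ that is not exposed at time $t$ belongs to $U$. Its contributions over all such rounds sum to less than $DQ(c)/\alpha$. These columns contribute at most $DQ(U)/\alpha$ in total.

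The remaining columns first become exposed during the block containing $t$. Let $X$ be the set of columns of $U$ that first become exposed in a given block. By concavity, $\pi_t(X)\le u(Q(X))\le\delta+\delta Q(X)/\alpha$. The sets $X$ of different blocks are disjoint, so they contribute at most $\delta|I|+b\delta Q(U)/\alpha$. ■

*Proof of Theorem 3.1:* Put $E_t=E(\theta_t)$, so that $\mathbb ES_T=\mathbb E\sum_t\pi_t(E_t)$. For $t\ge2$, the set $E_t$ contains no earlier play and, by Lemma 2.1, is described by $m$ plays. Shorter descriptions are padded by repetition. By Lemma 3.2, with probability at least $1-1/T$,

$$\sum_{s<t}\pi_s(E_t)\le D:=2mL\qquad\text{for all }t\ge 2.$$

Assume this event. Consider the epoch $I$ that follows round $\tau$, and set $\delta'=\max\{\delta,\,D\gamma/(\alpha\tau)\}$. If $\delta'\ge1$, the epoch has at most $D\gamma/\alpha$ rounds.

Otherwise let $\alpha',\gamma'$ correspond to $\delta'$ in (2). Since $\gamma'/\alpha'\le\gamma/\alpha$, we have $\tau\ge D\gamma'/(\alpha'\delta')$. Let $U$ be the set of columns that are not exposed at time $\tau$, with parameters $D$ and $\delta'$. If $U$ is nonempty, then

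$$\tau\,\ell(Q(U))\le\sum_{s\le\tau}\pi_s(U)<\frac{D}{\alpha'}\,Q(U).$$

Thus $\ell(Q(U))/Q(U)<\ell(\gamma')/\gamma'$, and convexity gives $Q(U)<\gamma'$. Lemma 3.3 with $b=1$ yields

$$\sum_{t\in I}\pi_t(E_t)\le2\delta'|I|+2D\frac{\gamma'}{\alpha'}\le2\delta|I|+4D\frac\gamma\alpha .$$

There are $\lceil\log_2T\rceil$ epochs. The first round and the exceptional event each add at most one to the expectation. ■

### 3.2. Updating on Several Time Scales

We now consider an $n$-sampling opponent. For $\tau\ge n$, define

$$R=\Big(\frac\tau n\Big)^{\frac{1-1/n}{1+\sigma_m}},\qquad M=nR^{\sigma_m}=n\Big(\frac\tau n\Big)^{\kappa},\qquad \delta=\frac M\tau . \tag{3}$$

Let $j_0=1$, and for $1\le i\le m$ let $j_i$ be the largest power of two not exceeding $nR^{\sigma_i}$. Then $j_0\le j_1\le\dots\le j_m\le M\le\tau$. Since $\delta R=(n/\tau)^{1/n}$, the recursion in (1) gives

$$\big(\delta R^{\sigma_i}\big)^n=\frac{nR^{\sigma_{i-1}}}{\tau},\qquad 1\le i\le m. \tag{4}$$

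For an epoch with $\tau>n$, divide $(\tau,2\tau]$ into $j_i$ equal *blocks of level $i$*. These partitions are nested. Let $\tau_i(t)$ be the last round before the level-$i$ block containing $t$.

**Algorithm 2 [Staggered SSP]** Use Algorithm 1 until the first epoch with $\tau>n$. From then on, in round $t$:

1. Set $W_0=\{c_1,\dots,c_\tau\}$ and $\theta^0=\theta(W_0)$.
2. For $i=1,\dots,m$, let $G_i$ be the set of columns that violate $\theta^{i-1}$ but none of $\theta^0,\dots,\theta^{i-2}$, and set
$$W_i=W_{i-1}\cup\big(G_i\cap\{c_1,\dots,c_{\tau_i(t)}\}\big),\qquad\theta^i=\theta(W_i).$$
3. Announce $\theta^m$.

The algorithm is admissible, and it tests membership in $G_i$ only for observed columns.

**Theorem 3.4 (Staggered SSP)** *There is an absolute constant $C$ such that, against any $n$-sampling opponent and for $T\ge n$, Algorithm 2 satisfies*

$$\mathbb ES_T\le C\,m^4L^3\;n\,(T/n)^{\kappa(m,n)} .$$

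The algorithm deliberately ignores some recent plays. As a result, $\theta^{i-1}$ takes few values during an epoch, and the columns that can enter at level $i$ have small total mass. This in turn limits how often level $i$ has to be refreshed.

*Proof of Theorem 3.4:* We first show that, in every round,

$$E(\theta^m)\subseteq G_1\cup\dots\cup G_m. \tag{5}$$

Suppose that a column $c$ violates $\theta^m$ but lies in no $G_i$. Then it violates none of $\theta^0,\dots,\theta^{m-1}$. Let $B$ be a basis of $W_m\cup\{c\}$. The pair $\theta(B)$ is strictly worse than $\theta^m$, and hence than every $\theta^i$. For each $i=0,\dots,m$, some $b_i\in B$ therefore violates $\theta^i$, and $b_i\notin W_i$.

It follows that $b_m=c$. For $i<m$ we have $b_i\ne c$, so $b_i\in G_h$ for some $h>i$. The sets $G_h$ with $h>i+1$ are disjoint from $E(\theta^i)$, so $b_i\in G_{i+1}$. The sets $G_i$ are pairwise disjoint, and we conclude that $|B|\ge m+1$. This contradiction proves (5).

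Fix an epoch $I$ with $\tau>n$ and a level $i\ge1$. Let $E_t^i$ be the set $E(\theta^m)\cap G_i$ computed in round $t$. It is described by the bases of $W_0,\dots,W_m$, and it contains no play made up to round $\tau_i(t)$. Outside an event of probability $1/T$, Lemma 3.2 gives

$$\sum_{s\le\tau_i(t)}\pi_s(E^i_t)\le D:=2m(m+1)L\qquad\text{for all }t\in I .$$

Let $U_i$ be the union of the sets $E(\theta^{i-1})$ over the epoch. It contains every $E^i_t$. The pair $\theta^{i-1}$ is constant on blocks of level $i-1$, so $U_i$ is described by $mj_{i-1}$ plays. It contains none of $c_1,\dots,c_\tau$. Outside another event of probability $1/T$, Lemma 3.2 gives

$$\tau\,Q(U_i)^n\le\sum_{s\le\tau}\pi_s(U_i)\le2mL\,j_{i-1}.$$

By (4), $Q(U_i)\le2mL\,\delta R^{\sigma_i}$. Since $\alpha\ge\delta/n$, we obtain $Q(U_i)/\alpha\le4mL\,j_i$.

Apply Lemma 3.3 with $b=\tau/j_i$, so that $b\delta=M/j_i\ge1$. This gives

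$$\sum_{t\in I}\pi_t(E^i_t)\le2M+(D+1)\frac{M}{j_i}\cdot4mL\,j_i=O(m^3L^2M).$$

By (5), it remains to sum over the $m$ levels and the $O(L)$ epochs. The initial rounds contribute at most $2n$, and the exceptional events contribute $O(mL)$. ■

**Remark 3.5 (Convex scenario programs)** The proofs of Theorems 3.1 and 3.4 use only the existence and uniqueness of $\theta(W)$ and Lemma 2.1. They therefore apply to convex programs in $m$ variables with a finite family of constraints, provided that every sampled program is feasible and has a unique solution after tie-breaking by norm. No bound on the VC dimension of the constraints is needed. □

## 4. Lower Bounds for All Admissible AlgorithmsThe first bound matches the exponent of Theorem 3.4. The second matches Theorem 3.1 for every profile, including the factor $m$, once $m$ is at least logarithmic. In both, the opponent follows a fixed randomized schedule and never looks at the announcements of $\mathsf P_1$. The proofs are in the Appendix.

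**Theorem 4.1 (Any number of rows)** *For all $m,n\ge1$ and $T\ge n$, there are a game with $m$ rows and an $n$-sampling opponent against which every admissible algorithm has*

$$\mathbb ES_T\ge\frac{n\,(T/n)^{\kappa(m,n)}}{32m^2}.$$

**Theorem 4.2 (Many rows)** *Let $\ell$ be a profile, let $\delta\in(0,1)$, and put $d=\lfloor\log_2(2\gamma/\alpha)\rfloor$. Suppose that*

$$m\ge3d,\qquad T\le\frac{m\gamma}{480\,d^2\alpha\delta}.$$

*Then there are a game with $m$ rows and an opponent with profile $\ell$ against which every admissible algorithm has $\mathbb ES_T\ge\delta T/(64d)$. If $\ell(q)=q^n$, the opponent is $n$-sampling.*

These two results complete the proof of the main theorem.

*Proof of Theorem 2.2:* Put $\Lambda=20+2\log_2T$. Since $T\ge mn$, we have $L=O(\Lambda)$. If $m<3\Lambda$, the claim follows from Theorems 3.4 and 4.1.

Suppose that $m\ge3\Lambda$. From (1),

$$0\le\frac{n-1}{2n-1}-\kappa\le2^{-m}.$$

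With $\delta_0=(mn/T)^{n/(2n-1)}$, the quantity $mn(T/(mn))^\kappa$ is therefore within a factor of two of $\delta_0T$. Note that $n\delta_0^{1/n-1}=\delta_0T/m$.

For the upper bound, take $\delta=\delta_0/2$ in Theorem 3.1. Then $m\gamma/\alpha\le2\delta_0T$, and hence $\mathbb ES_T=O(\Lambda^2\delta_0T)$.

For the lower bound, take $\delta=\delta_0/(960\Lambda^2)$. Then $2\gamma/\alpha\le1920\Lambda^2T\le2^\Lambda$, so $d\le\Lambda$. Also

$$\frac{m\gamma}{\alpha\delta}\ge\frac{mn}{2}\,\delta^{1/n-2}\ge480\Lambda^2T .$$

Theorem 4.2 applies and gives $\mathbb ES_T=\Omega(\delta_0T/\Lambda^3)$. ■

## 5. Games of Known Value

An admissible algorithm cannot announce a level above the value of the observed subgame. If the value of the whole game is known, $\mathsf P_1$ may announce it from the start and has more freedom in choosing the policy. We show that the optimal exponent then becomes $\kappa(1,n)=(n-1)/(2n)$ for every fixed $m\ge2$. Write

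$$M_1(T)=n\,(T/n)^{(n-1)/(2n)} .$$

### 5.1. Searching Among Few Policies

Subtracting a constant from the payoffs, assume that the game has value $0$ and that $v_t=0$ in every round. Let

$$Y_t=\{y\in\mathcal S_m:\ y'c_s\le0\text{ for all }s\le t\}.$$

All these polytopes contain a fixed security policy $y^\star$.

We use the net theorem of Haussler and Welzl (1987) in the following form. Every finite weighted set in $\mathbb R^m$ has a subset of size $O(m^2\log 2m)$, called a *net*, that meets every open halfspace carrying at least a fraction $1/(2m)$ of the weight.

**Algorithm 3 [Known value]** Play arbitrarily until the first epoch with $\tau>n$. From then on, in each epoch:

1. Give weight one to each vertex of $Y_\tau$.
2. Choose a net $\mathcal N$ of the weighted vertices.
3. As long as $\operatorname{conv}(\mathcal N)\cap Y_{t-1}$ is nonempty, play its point of minimum norm in round $t$.
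4. When it is empty, take an open halfspace that contains $Y_{t-1}$ and misses $\mathcal N$. Double the weights of the vertices in it and return to step 2.

**Theorem 5.1 (Known value)** *Against any $n$-sampling opponent and for $T\ge n$, Algorithm 3 satisfies $\mathbb ES_T\le\operatorname{poly}(m,L)\,M_1(T)$, for a universal polynomial. Conversely, for $m\ge2$, every algorithm has $\mathbb ES_T\ge M_1(T)/64$ for some game of value $0$ and some $n$-sampling opponent.*

*Proof of Theorem 5.1:* Fix an epoch $I$. A vertex of $Y_\tau$ is determined by $m-1$ equations of the form $y'c_s=0$ or $y_i=0$. It is thus described by fewer than $m$ items, and there are at most $(\tau+m)^m$ vertices.

By Carathéodory's theorem, $y^\star$ is a convex combination of at most $m$ vertices. Each execution of step 4 doubles the weight of at least one of them. It multiplies the total weight by at most $1+1/(2m)$. After $p$ executions,

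$$2^{p/m}\le(\tau+m)^m e^{p/(2m)},$$

so $p\le6m^2L$.

Let $U$ be the union of $E((z,0))$ over all vertices $z$ in the nets used during the epoch. By convexity, $U$ contains every $E_t=E((y_t,0))$. It contains none of $c_1,\dots,c_\tau$ and is described by $\operatorname{poly}(m,L)$ items. Outside an event of probability $1/T$, Lemma 3.2 gives

$$Q(U)\le\operatorname{poly}(m,L)\,\tau^{-1/n}. \tag{6}$$

By the Helly argument of Lemma 2.1, $y_t$ is determined by the current net and at most $m$ plays. The set $E_t$ contains no earlier play. Outside another event of probability $1/T$, Lemma 3.2 gives $\sum_{s<t}\pi_s(E_t)\le D=\operatorname{poly}(m,L)$.

Apply Lemma 3.3 with $b=1$ and $\delta=(n/\tau)^{(n+1)/(2n)}$. Then

$$\sum_{t\in I}\pi_t(E_t)\le2\delta\tau+(D+1)\frac{nQ(U)}\delta\le\operatorname{poly}(m,L)\,M_1(\tau). \tag{7}$$

Summing over the epochs proves the upper bound.

For the lower bound it suffices to take $m=2$, since rows can be duplicated. Write $y=(p,1-p)$ and $s=\lceil M_1(T)\rceil$. Let $I_0=[0,1]$, and for $r=1,\dots,s$ let $I_r$ be the left or the right third of $I_{r-1}$, according to a fair coin. Column $r$ has payoff $p-\max I_r$ in the first case and $\min I_r-p$ in the second. Every $p$ is violated by at least one of these two alternatives.

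Give each of these columns mass $q=M_1(T)/(8nT)$, so that $sq\le\frac14(n/T)^{1/n}$. Put the remaining mass on a zero column. The game has value $0$.

In round $t$, $\mathsf P_2$ prefers column $r=\lceil ts/T\rceil$, then the zero column, and otherwise plays her first draw. The indices played are independent of the coins. The probability that some index at least $r$ was played before round $t$ is at most

$$T(sq)^n+\frac Ts\,nq\le n4^{-n}+\frac18\le\frac12 .$$

If none was played, $y_t$ is independent of coin $r$, and column $r$ violates it with probability at least $1/2$. That column is drawn with probability at least $nq/2$. Hence $\mathbb ES_T\ge Tnq/8=M_1(T)/64$ on average over the coins, and thus for some outcome of the coins. ■

### 5.2. Prediction Problems

The same exponent holds beyond games. Let $\mathcal H$ be a class of binary functions of VC dimension $k\ge1$, and let $h^\star\in\mathcal H$ be unknown. An $n$-sampling opponent, with an unknown finitely supported distribution $Q$, selects instances $c_t$. The learner sees $c_t$, predicts $h^\star(c_t)$, and is then told the label. Here $L=\ln(enT)$.

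**Theorem 5.2 (VC classes)** *For $T\ge n$, there is a learner that makes at most $\operatorname{poly}(k,L)\,M_1(T)$ mistakes in expectation. For thresholds on $[0,1]$, every learner makes at least $M_1(T)/64$ expected mistakes in the worst case.*

*Proof of Theorem 5.2:* For the lower bound, repeat the preceding construction with the midpoint of $I_{r-1}$ as instance $r$, the point $0$ in place of the zero column, and a threshold in the interior of $I_s$.

For the upper bound, fix an epoch with $\tau>n$. For $F\subseteq\mathcal H$, let $N_s(F)$ be the number of labelings of $c_1,\dots,c_s$ by members of $F$. Sauer's lemma gives $N_s(F)\le(s+1)^k$. Put

$$\Psi(F)=\frac1\tau\sum_{s=0}^{\tau-1}\ln N_s(F),\qquad F_{c,b}=\{h\in F:h(c)=b\},$$

with $\Psi(\emptyset)=-\infty$. Call $c$ *ambiguous* for $F$ if $\Psi(F_{c,b})\ge\Psi(F)-1/10$ for both labels $b$.

The learner starts the epoch with $F=\mathcal H$. On an unambiguous instance it predicts the label with the larger $\Psi(F_{c,b})$, and after a mistake it replaces $F$ by $F_{c,h^\star(c)}$. Since $h^\star$ remains in $F$, there are at most $10k\ln\tau$ such mistakes.

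On an ambiguous instance it uses a classifier that agrees with all previous labels and is determined by $O(kL)$ previous examples. Such a classifier exists by boosting [Freund (1995)]. Lemma 3.2 applies to its error set with $D=O(kL^2)$. In view of (7), it suffices to prove the analogue of (6) for the set $U$ of instances that are ambiguous at some time in the epoch.

For a fixed nonempty $F$, let

$$X_s=\{c:\ N_s(F_{c,0})+N_s(F_{c,1})\ge\tfrac32N_s(F)\}.$$

For ambiguous $c$, the ratio $(N_s(F_{c,0})+N_s(F_{c,1}))/N_s(F)$ is at most $2$. By Jensen's inequality, its average over $s<\tau$ is at least $2e^{-1/10}>1.8$. Thus $c\in X_s$ for more than half of these $s$. The ambiguous instances therefore have mass at most

$$\frac2\tau\sum_{s<\tau}Q(X_s)\le2\Big(\frac1\tau\sum_{s<\tau}\pi_{s+1}(X_s)\Big)^{1/n}. \tag{8}$$

Whenever $c_{s+1}\in X_s$, the number of labelings grows by a factor of at least $3/2$. This happens at most $3k\ln(\tau+1)$ times. The product of the factors $2^{-\mathbf 1[c_{s+1}\in X_s]}e^{\pi_{s+1}(X_s)/2}$ has mean at most one. Hence, with probability at least $1-\beta$, the sum on the right of (8) is at most $6k\ln(\tau+1)+2\ln(1/\beta)$.

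Every $F$ used in the epoch is determined by at most $10k\ln\tau$ of the at most $n\tau$ instances drawn during that epoch. These draws are independent of the first $\tau$ rounds. Condition on them and take a union bound, with $\ln(1/\beta)=O(kL^2)$. With probability at least $1-1/T$, (8) is then $O((kL^2/\tau)^{1/n})$ for all such $F$. Only $O(kL)$ sets $F$ are used, so $Q(U)\le\operatorname{poly}(k,L)\tau^{-1/n}$, as required. ■

## 6. Conclusions and Future Directions

An opponent's own plays can replace knowledge of her sampling distribution, and the resulting guarantees remain independent of the size of the game. We determined the cost of this substitution up to logarithmic factors for all $m$ and $n$. We also showed that advance knowledge of the value lowers the exponent.

Three questions remain. The first is the exact dependence on $m$ and $k$ in Section 5. The second is the cost of observing only the realized payoff instead of the whole column. The third concerns an opponent who may store her unplayed draws for later rounds, since she no longer satisfies the bounds on $\pi_t$ used here.

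## Appendix

This Appendix proves Theorems 4.1 and 4.2. The two proofs share the following construction.

**The tree.** Take integers $1=j_0,j_1,\dots,j_d$, each dividing the next. Level $i$ has nodes $(i,r)$, $1\le r\le j_i$, and the parent of $(i,r)$ is $(i-1,\lceil rj_{i-1}/j_i\rceil)$. Every node other than the root owns a group of columns of total mass $q$. The remaining mass is on a zero column.

In round $t$, the *current leaf* is $r_d=\lceil tj_d/T\rceil$, and $(i,r_i)$ denotes its ancestor at level $i$. Fewer than $T/j_d$ earlier rounds have the same current leaf. The opponent chooses a *target* uniformly among the $d$ nodes $(i,r_i)$ with $i\ge1$, independently of the past and of $\theta_t$. She gives its columns the highest priority.

Put $\rho_i=r_i$ for $i<d$ and $\rho_d=r_d-1$. Every node $(i,r)$ with $i\ge1$ is of exactly one of three kinds:

- *early*, if $r\le\rho_i$;
- *reserved*, if $r>\rho_i$ and its parent is $(i-1,r_{i-1})$;
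- *late*, if its parent is $(i-1,p)$ with $p>r_{i-1}$.

No reserved node has been a target in an earlier round, except possibly the current leaf.

**Requirements as columns.** Set $B_0=1$ and $B_i=8\cdot4^{j_i}B_{i-1}^{\,j_{i-1}+1}$, and let $K=B_d^{\,j_d}$. The game has one row for each of a list of nonnegative *variables*, which includes $x_1,\dots,x_{d-1}$, and one slack row. Each variable equals the probability of its row times a common constant. This constant is taken large enough that the finitely many reference points defined below correspond to policies. We put $x_0=1$ and $x_d=v$.

Every affine function $f$ of the variables is the payoff of some column. We encode the *requirement* $v\ge f$ by the column with payoff $f$. We encode a requirement $\xi\ge f$ on a variable $\xi$ by the column with payoff $K(1+f-\xi)$. This encoding has two properties.

- (a) If a pair with $v\ge0$ meets a requirement with margin at least one, the corresponding column does not violate it.
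- (b) If a pair with $v<K$ is not violated by a column, it meets the corresponding requirement.

For a node $(i,r)$ with parent $(i-1,p)$, define

$$h_{i,r}=2x_{i-1}-B_{i-1}^{\,p}.$$

If $x_{i-1}\ge B_{i-1}^{\,p}$, then $h_{i,r}\ge x_{i-1}\ge1$.

The *reference point* for the current leaf has $\hat x_0=1$ and $\hat x_i=B_i^{\,\rho_i+1}/2$ for $1\le i\le d$. At this point $h_{i,r}\le2\hat x_{i-1}$ for every node, and $h_{i,r}\le0$ for late nodes. By the choice of $B_i$,

$$\hat x_i\ge1+3\cdot4^{j_i}B_i^{\,\rho_i}\,\hat x_{i-1}. \tag{9}$$

Suppose that the reference point meets all previously played requirements with margin one. Then (a) and admissibility give

$$v_t\le\hat x_d=B_d^{\,r_d}/2<K. \tag{10}$$

*Proof of Theorem 4.1:* Take $d=m$, and take $R,M,\delta$ and $j_i$ from Section 3.2 with $\tau=T$. Let $q=\delta/(8mn)$. The only variables are $x_1,\dots,x_{m-1}$, so the game has $m$ rows. Node $(i,r)$ owns the single requirement

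$$x_i\ge B_i^{\,r}\,h_{i,r}. \tag{11}$$

Levels $1,\dots,i$ have total mass at most $mqj_i\le\delta R^{\sigma_i}/8$, which is at most $1/8$ by (4).

Suppose that no reserved column was played before round $t$. At the reference point, the right side of (11) is nonpositive for late nodes and at most $2B_i^{\rho_i}\hat x_{i-1}$ for early nodes. By (9), inequality (10) holds.

If no column on the current path violated $\theta_t$, then (b), (11) and induction would give $x_i\ge B_i^{\,r_i}$ for every $i$. In particular $v_t\ge B_d^{\,r_d}$, contrary to (10). Hence some column on the path violates $\theta_t$. It is the target with probability $1/m$, and it is drawn with probability at least $nq/2$. Round $t$ is thus a surprise with conditional probability at least $\delta/(16m^2)$.

It remains to show that, with probability at least $1/2$, no reserved column was played. The opponent's order of preference is the target, the zero column, and then levels $d,d-1,\dots,1$. A given level-$i$ column that is not the target can be played only if it is drawn and all other draws lie in levels $1,\dots,i$. This has probability at most $nq(mqj_i)^{n-1}$.

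Level $i$ has at most $j_i/j_{i-1}$ reserved nodes. By (4), the probability that some reserved column was played while not the target is at most

$$\sum_{i=1}^m\frac{Tn}{m\,j_{i-1}}(mqj_i)^n\le\sum_{i=1}^m\frac{n}{m\,8^n}\cdot\frac{nR^{\sigma_{i-1}}}{j_{i-1}}\le\frac{2n^2}{8^n}\le\frac14 .$$

The current leaf was played earlier as the target with probability at most $(T/j_m)\,nq\le1/4$. Summing over $t$ gives $\mathbb ES_T\ge\delta T/(32m^2)=M/(32m^2)$. ■

*Proof of Theorem 4.2:* Take $j_i=2^i$, $q=\alpha/4$ and $g=\lfloor(m/d-1)/2\rfloor$. Then $g\ge1$ and $g\ge m/(5d)$. Also $2^d>\gamma/\alpha$, and the nodes have total mass less than $\gamma$.

We replace (11) by a group of requirements that tolerates the disclosure of a constant fraction of its members. For each level $i$ and parity $\nu\in\{0,1\}$, add variables $z_{i,\nu,1},\dots,z_{i,\nu,g}$, with average $\bar z_{i,\nu}$. The game has $d(2g+1)\le m$ rows, and we duplicate the slack row to reach $m$. A node $(i,r)$ with $r\equiv\nu\pmod 2$ owns $g$ *light* requirements and one *heavy* requirement:

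$$z_{i,\nu,a}\ge4^r\,h_{i,r}\quad(1\le a\le g),\qquad x_i\ge B_i^{\,r}\big(4^{1-r}\bar z_{i,\nu}-2x_{i-1}\big). \tag{12}$$

Each light column has mass $q/(2g)$, and the heavy column has mass $q/2$.

Call round $t$ *good* if each reserved node was played at most $g/12$ times before it. We claim that (10) holds in a good round.

For each $i$ and $\nu$, let $(i,r^*)$ be the child of $(i-1,r_{i-1})$ with parity $\nu$. Extend the reference point by setting $\hat z_{i,\nu,a}=3\cdot4^{r^*}\hat x_{i-1}$ if light column $a$ of $(i,r^*)$ has been played, and $\hat z_{i,\nu,a}=4^{r^*-1}\hat x_{i-1}$ otherwise. Consider a node $(i,r)$ of parity $\nu$. Its played light requirements hold with margin one:

- If $r>r^*$, the node is late and the right side is nonpositive.
- If $r=r^*$, the right side is at most $2\cdot4^{r^*}\hat x_{i-1}$.
- If $r<r^*$, then $r\le r^*-2$ and the right side is at most $\frac12\,4^{r^*-1}\hat x_{i-1}$, with $r^*\ge3$.

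By (9), its heavy requirement also holds with margin one:

- If the node is early, the right side is at most $3\cdot4^{j_i}B_i^{\,\rho_i}\hat x_{i-1}$.
- If it is late, then $r\ge r^*+2$ and $4^{1-r}\bar z_{i,\nu}\le\frac34\hat x_{i-1}$, so the right side is negative.
- If it is reserved, then $r=r^*$ and $4^{1-r}\bar z_{i,\nu}\le4(\frac3{12}+\frac14)\hat x_{i-1}=2\hat x_{i-1}$, so the right side is nonpositive.

This proves (10).

Now suppose that, at every node of the current path, neither the heavy column nor more than a quarter of the light columns violate $\theta_t$. If $x_{i-1}\ge B_{i-1}^{\,r_{i-1}}$, then (b) and (12) give $\bar z_{i,\nu}\ge\frac34\,4^{r_i}x_{i-1}$ for $\nu\equiv r_i$, and therefore $x_i\ge B_i^{\,r_i}$. By induction $v_t\ge B_d^{\,r_d}$, contrary to (10). In a good round, some node on the path thus has at least one eighth of its mass in $E(\theta_t)$.

We next specify the opponent. Order three classes from least to most preferred: the nodes other than the target, the zero column, and the target. Let $0=w_0<w_1<w_2<w_3=1$ be their cumulative masses. Class $i$ is played with probability $\ell(w_i)-\ell(w_{i-1})$, spread in proportion to $Q$.

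By convexity, the density with respect to $Q$ is nondecreasing along the classes. Any set of mass $w$ therefore has probability at least the piecewise linear interpolant of $\ell$ at $w$, which is at least $\ell(w)$. The opponent thus has profile $\ell$. When $\ell(w)=w^n$, she realizes this distribution by playing the first of her $n$ draws that lies in the best class present.

The target is played with probability $u(q)\in[\delta/4,\delta]$. A good round is consequently a surprise with conditional probability at least $\delta/(32d)$.

Any given node other than the target is played with probability $q\,\ell(w_1)/w_1\le q\delta/\gamma$. The expected number of earlier plays of a reserved node is therefore at most

$$\frac{Tq\delta}\gamma+\frac{T\delta}{2^d}\le\frac{2T\alpha\delta}\gamma .$$

There are at most $2d$ reserved nodes. By Markov's inequality, round $t$ fails to be good with probability at most

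$$\frac{48\,d\,T\alpha\delta}{g\gamma}\le\frac{240\,d^2\,T\alpha\delta}{m\gamma}\le\frac12 .$$

Summing over $t$ gives $\mathbb ES_T\ge\delta T/(64d)$. ■
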